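# Pairwise Randomization Remains Optimal under Independent Attrition

Claude

*Autonomous unpublished manuscript*

## Abstract

Researchers who expect attrition are often advised to randomize in strata of four rather than in pairs. Heß and Schmidt (2026) show how to recover the information in broken pairs, and leave open whether larger strata would be the better design. We answer this question for all designs at once. If partners are exchangeable and units drop out independently, pairwise randomization maximizes the expected precision, and the expected log precision, of the optimally weighted estimator. This holds at every sample size, for all attrition rates, and under any dependence between the pair effects. Generically, a design that does not split every pair is strictly worse. For imperfect matches we give an exact formula for the cost of any design. At attrition rate $q$, no design removes more than a fraction $1-q$ of the information lost by coin-flip assignment, and close pairs nearly attain the smallest possible loss. In large normal samples, any procedure under any design can be matched by a procedure under pairs. The main tool is a concavity theorem for the expected log-determinant of an information matrix with randomly missing observations.

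## 1 Introduction

Pairwise randomization has good properties when every outcome is observed. Bai (2022) shows that a suitable pairing minimizes the mean squared error of the difference in means among stratified designs. When attrition is expected, however, Glennerster and Takavarasha (2013) recommend strata of at least four units. A pair that loses one member no longer contains a comparison, while a larger stratum usually does.

Heß and Schmidt (2026) show that part of this concern is about the analysis. They weight complete pairs and singletons by their precision, and obtain a randomization test that dominates the paired and two-sample $t$-tests. That result holds the design fixed. They compare designs only in a simulation, and suggest that the ranking depends on a context-specific trade-off between tighter matches and surviving within-stratum variation. They ask for general rules.

There is a real reason to expect a trade-off. Under pairwise randomization, attrition decides which arm each singleton belongs to, so the designer cannot balance singletons against one another. A design that places both partners in the same arm fixes the arm of the survivor in advance, and can offset it with a similar pair in the other arm. Such a design does better for some attrition patterns and worse for others.

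We show that, with exchangeable partners, the average over attrition patterns never favors it. The paper makes three contributions.

First, we prove an exact optimality theorem (Proposition 3). We keep the exchangeable partners of Heß and Schmidt, but let the pair effects depend on one another in any way, for instance through villages, geography or many covariates. Without such dependence a larger stratum has nothing to exploit. Pairwise randomization is then optimal among *all* assignment mechanisms, in finite samples and at all attrition rates. Among covariance matrices that treat partners symmetrically, our assumption is exactly the condition under which pairs maximize the information matrix without attrition. So independent attrition never overturns that optimality.

Second, we allow imperfect matches. An identity for the expected hat matrix splits the loss of any design into an unavoidable part and a nonnegative imbalance term (Proposition 2). It gives a sharp lower bound for all designs and a bound on the regret of any pairing (Proposition 4).

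Third, we show that in large normal samples the data from any design can be simulated from the data of a closely paired experiment (Proposition 5). An exact randomization test on pairs attains the power envelope over all designs and all tests.

Earlier work does not cover this comparison. Fukumoto (2022) and Bai et al. (2024) study bias and identification in pairs with attrition. Bai (2022) observes that every stratified design is a mixture of pairings. This implies that *some* pairing is as good as a given stratification. It does not identify that pairing when the weights respond to attrition. Armstrong (2022) and Bai et al. (2025) give first-order efficiency results for a fixed distribution of covariates and outcomes. Our setting allows the effective number of nuisance parameters to be proportional to the sample size, so designs can differ at first order even after optimal adjustment. Our use of a covariance model to rank designs follows Kasy (2016) and Kallus (2018). Cytrynbaum (2026) shows that, for the unadjusted estimator and complete data, global balancing can improve greatly on imperfect pairs. In optimal design with missing responses, Imhof, Song, and Wong (2002) apply the criterion to the expected information matrix of all parameters, and Lee, Biedermann, and Mitra (2018) refine that approximation. We work with the exact expectation of the criterion.

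The concavity theorem (Proposition 1) has two close relatives. Dughmi, Roughgarden, and Yan (2011) prove that the expected rank of a Poisson sample from a matroid is concave in the intensities. Like them, we begin with second differences. Mutual information in Gaussian channels is concave in the signal-to-noise ratios (Payaró and Palomar 2009). Kireeva and Mourrat (2023) deduce that mixing two such channels is more informative than repeating each, and show that this fails for general channels. We need the corresponding statement when a Gaussian signal is observed with independent erasures. The complex Gaussian integrals used to prove it are a standard device in the theory of disordered systems (Efetov 1997).

Section 2 gives the model and the two technical results. Section 3 contains the optimality results, Section 4 applies them to strata of four, and Section 5 concludes. Proofs are in the appendix.

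## 2 Setting

### 2.1 Model and data generating process

There are $N=2n$ units, grouped into pairs $p=1,\dots,n$ with members $(p,1)$ and $(p,2)$. We also index units by $i$. Treatment is coded as $Z_i\in\{-1,1\}$. The outcome of unit $i$ in pair $p$ is

$$Y_i=f_i+\tfrac12 Z_i\tau_p+\varepsilon_i .$$

The effects $\tau_p$ are parameters. The vector $f$ has mean zero and an arbitrary covariance matrix $K$. The errors have mean zero and variances $\sigma_i^2=\sigma_p^2>0$, and are uncorrelated with each other and with $f$. Write $D=\operatorname{diag}(\sigma_i)$ and $\Sigma=K+D^2$. Normality is assumed only where stated.

Unit $i$ drops out with probability $q_i=q_p$, independently of the other units. Let $\xi_i$ indicate that it is observed, and let $S=\{i:\xi_i=1\}$. The vectors $Z$, $\xi$ and $(f,\varepsilon)$ are mutually independent.

We say that **partners are exchangeable** if

$$f_{p,1}=f_{p,2}=:f_p\quad\text{for every }p. \tag{E}$$

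Condition (E) does not restrict the covariance of $(f_1,\dots,f_n)$. The covariance structure in Heß and Schmidt (2026) is the case of uncorrelated $f_p$ with variance $r\sigma_{Y_0}^2$ and $\sigma_p^2=(1-r)\sigma_{Y_0}^2$. We state explicitly when (E) is assumed.

An unknown intercept, or unknown coefficients on pair-level covariates $X$, can be represented by adding $\lambda XX'$ to $K$ with $\lambda$ large. The inequalities in Propositions 3(a), 3(b) and 4(a) pass to the fixed-effects limit $\lambda\to\infty$.

### 2.2 Considered designs

A *design* is any distribution of $Z$ on $\{-1,1\}^N$. It may depend on $K$, the error variances and the attrition rates. This includes strata of any size, complete randomization, rerandomization and deterministic optimized assignments. We write $Z^*$ for *pairwise randomization*, in which an independent fair coin selects the treated member of each pair.

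### 2.3 Optimally weighted estimator

Let $P_S$ be the inverse of the submatrix of $\Sigma$ indexed by $S$, padded with zeros to size $N\times N$. Under a constant effect $\tau$, the best linear unbiased estimator given $(Z,S)$ and its precision (inverse variance) are

$$\hat\tau=\frac{2Z'P_SY}{Z'P_SZ},\qquad \mathcal I(Z,S)=\tfrac14 Z'P_SZ .$$

In the setting of Heß and Schmidt, with equally many treated and control singletons, $\hat\tau$ is their oracle estimator. Every design below is evaluated with its own optimal weights.

For heterogeneous effects, let $B_z$ be the $N\times n$ matrix with entry $z_i$ in position $(i,p)$ if $i$ belongs to pair $p$, and zero otherwise. The information matrix for $(\tau_1,\dots,\tau_n)$ is

$$\mathcal J(z,S)=\tfrac14B_z'P_SB_z ,$$

so that $\mathcal I=\mathbf 1'\mathcal J\mathbf 1$. Under normality these are the Fisher informations.

### 2.4 Information as a function of design and attrition

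The first result concerns any linear experiment in which $m_i$ observations are planned at the design point $u_i$ and each is retained with probability $\rho_i$.

**Proposition 1 (Concavity under attrition).** Let $u_1,\dots,u_k\in\mathbb R^d$ and $\rho_1,\dots,\rho_k\in[0,1)$. For $m\in\{0,1,2,\dots\}^k$, let $M_i\sim\operatorname{Binomial}(m_i,\rho_i)$ be independent, and put

$$L(m)=E\log\det\Big(I+\sum_{i=1}^k M_iu_iu_i'\Big).$$

Then $L$ is the restriction of a concave function on $[0,\infty)^k$.

*Proof.* See Appendix A.2.

This is not an immediate consequence of the concavity of $\log\det$, because $m$ enters through the distribution of the counts. The extension uses binomial laws with a fractional number of trials, which in general have negative weights. The proof shows that the Hessian is nevertheless an integral of negative semidefinite forms against a positive measure.

The second result gives the expected precision of every design. Factor $D^{-1}KD^{-1}=UU'$, where $U$ has rows $u_i'$, and set

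$$A_S=I+\sum_{i\in S}u_iu_i',\qquad C_S=UA_S^{-1}U',\qquad H_S=\operatorname{diag}(\xi)\,C_S\operatorname{diag}(\xi).$$

Here $C_S$ is the error covariance of the best linear predictor of $D^{-1}f$ from $(f_i+\varepsilon_i)_{i\in S}$, and $H_S$ is the corresponding hat matrix. The Woodbury identity gives

$$DP_SD=\operatorname{diag}(\xi)-H_S. \tag{1}$$

Given $S$, let $g$ be a circularly symmetric complex normal vector with covariance $C_S$. Define

$$\psi_i=\frac{(1-q_i)e^{-|g_i|^2}}{q_i+(1-q_i)e^{-|g_i|^2}},\qquad G_{ij}=E[\psi_i\psi_j(C_S)_{ij}],\qquad b_i=E[\psi_i(1-\psi_i)(C_S)_{ii}].$$

**Proposition 2 (Exact cost of a design).** For every $K$, the matrix $G$ is positive semidefinite, and

$$E H_S=G+\operatorname{diag}(b),\qquad b_i\ge q_i\,E(H_S)_{ii}.$$

Consequently, every design satisfies

$$4\,E\,\mathcal I(Z,S)=\sum_i\frac{1-q_i-b_i}{\sigma_i^2}-E\big[Z'D^{-1}GD^{-1}Z\big]. \tag{2}$$

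*Proof.* See Appendix A.3.

The sum in (2) does not depend on the design. The last term is a nonnegative measure of imbalance that already accounts for attrition and for the response of the weights to it.

## 3 Results and Discussion

### 3.1 Pairs are optimal among all designs

We write $\preceq$ for the positive semidefinite order.

**Proposition 3 (Optimality of pairwise randomization).** Assume (E). For all $n$, $K$, $(\sigma_p)$ and $(q_p)$, and every design $Z$, the following hold.

(a) $E\,\mathcal J(Z,S)\preceq E\,\mathcal J(Z^*,S)$. In particular, $E\,\mathcal I(Z,S)\le E\,\mathcal I(Z^*,S)$.

(b) For every positive semidefinite $n\times n$ matrix $\Omega$,
$$E\log\det\big(I+\Omega\mathcal J(Z,S)\big)\le E\log\det\big(I+\Omega\mathcal J(Z^*,S)\big).$$
In particular, pairs maximize $E\log(c+\mathcal I)$ for every $c>0$.

(c) Suppose that $0<q_p<1$ for all $p$, that the random variables $f_p/\sigma_p$ are nonzero, and that no two of them are equal or opposite. Then $E\,\mathcal I(Z,S)=E\,\mathcal I(Z^*,S)$ if and only if $Z$ treats exactly one member of every pair with probability one.

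*Proof.* See Appendix A.4.

Under normality, the criterion in (b) is twice the Shannon information that the experiment provides about the effects, for an independent prior $N(0,\Omega)$. The same design is therefore best for a constant effect and for every such prior on heterogeneity. Choosing it requires no knowledge of $K$ or of the attrition rates.

By part (c), attrition can strengthen the case for pairs. Take four pairs with equal error variances and $f_p=p\varphi$ for a single random slope $\varphi$. Without attrition, treating all of pairs 1 and 4 balances $f$ exactly and estimates a constant effect as precisely as pairing does. At any attrition rate in $(0,1)$ it is strictly worse.

**Remark (the assumption is necessary).** Let $\Sigma$ be any positive definite matrix that is unchanged when the members of any one pair are swapped. Then $\Sigma=B_{\mathbf 1}K_0B_{\mathbf 1}'+D^2$ for a symmetric $n\times n$ matrix $K_0$, and (E) amounts to $K_0\succeq0$. Without attrition, pairs give $4\mathcal J=\operatorname{diag}(\sigma_p^2/2)^{-1}$, while $z=\mathbf 1$ gives $4\mathcal J=(K_0+\operatorname{diag}(\sigma_p^2/2))^{-1}$. So the matrix inequality in (a) without attrition forces $K_0\succeq0$. For such $\Sigma$, *pairs maximize the expected information matrix at all attrition rates if and only if they do so without attrition.*

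**Remark (common attrition shocks).** Parts (a) and (b) remain true when the rates $q_p$ are random and arbitrarily dependent, provided they are independent of assignment and outcomes. It suffices to condition on the rates. This covers the loss of whole pairs or villages.

**Remark (several arms).** Consider groups of exchangeable units, any number of arms, jointly normal group-by-arm means, and independent normal errors. Error variances and attrition rates may depend on both group and arm. If $m$ lists the planned group-by-arm counts, the Shannon information about the means has the form $L(m)/2$. By Proposition 1 and Jensen's inequality, among designs with given integer expected counts it is optimal to fix the counts at those values.

### 3.2 Imperfect matches and the price of attrition

We now drop (E), and take a common variance $\sigma^2$ and a common rate $q\in(0,1)$. As in Atkinson (2002), we measure the loss of a design in numbers of observations:

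$$\operatorname{Loss}(Z)=N(1-q)-4\sigma^2E\,\mathcal I(Z,S)=E[Z'H_SZ].$$

Independent coin flips lose $\mathrm{df}=E\operatorname{tr}H_S$, the effective number of nuisance parameters. We measure the mismatch of a pairing by

$$\delta=\sum_pE\,\delta_p(S),\qquad \delta_p(S)=(u_{p,1}-u_{p,2})'A_S^{-1}(u_{p,1}-u_{p,2}).$$

This counts only the part of each within-pair difference that the survivors' outcomes fail to predict. It is zero under (E), and it is at most $\sum_p\operatorname{Var}(f_{p,1}-f_{p,2})/\sigma^2$.

**Proposition 4 (Unavoidable loss and regret of pairs).** For every $K$ and every design $Z$:

(a) $\operatorname{Loss}(Z)\ge\sum_ib_i\ge q\cdot\mathrm{df}$.

(b) $\operatorname{Loss}(Z^*)\le\sum_ib_i+\kappa_q\delta$, where $\kappa_q=4+2\log(1/q)$.

*Proof.* See Appendix A.5.

For least squares adjustment with $d$ regressors, $\mathrm{df}$ is the expected rank of the surviving regressor matrix. So every design loses at least about $qd$ observations, however well it balances the full sample. The factor $q$ cannot be improved. In the model of Heß and Schmidt, pairs lose $2nq(1-q)r$, while $\mathrm{df}\sim2n(1-q)r$ as $r\to0$.

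Together, (a) and (b) show that the loss of pairs is within a factor $1+\kappa_q\delta/(q\,\mathrm{df})$ of the smallest possible. For example, suppose units have a covariate $x_i\in[0,1]$ with $\operatorname{Var}(f_i-f_j)\le c\,\sigma^2(x_i-x_j)^2$, and neighbors are paired. Then $\delta$ is at most $c$ times the largest gap between neighbors. As that gap shrinks, the best design gains a vanishing fraction of one observation over pairs.

### 3.3 No design and test have higher asymptotic power

The *weighted randomization test* compares $|Z^{*\prime}P_SY|$ with its distribution over all within-pair reassignments, holding $S$ and the observed outcomes fixed. Under the sharp null it has level $\alpha$ in finite samples, even if $\Sigma$ is misspecified. The argument is that of Heß and Schmidt (2026, Proposition 6).

**Proposition 5 (Asymptotic dominance).** Fix $\sigma^2$ and $q\in(0,1)$. Let $(f,\varepsilon)$ be jointly normal and let the effect $\tau$ be constant. Take any sequence of matrices $K$ with $\delta=o(n)$ and any sequence of designs $Z$. Write $\mathcal I^*=E\,\mathcal I(Z^*,S)$.

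(a) $\mathcal I(Z^*,S)/\mathcal I^*\to1$ in probability, and $P\{\mathcal I(Z,S)>(1+\eta)\mathcal I^*\}\to0$ for every $\eta>0$.

(b) There is a randomized transformation of the paired data, not depending on $\tau$, whose output approximates the law of $(Z,S,Y_S)$ under the other design. The total variation error tends to zero uniformly in $\tau\in\mathbb R$.

(c) Along $\tau_n=h/\sqrt n$, the weighted randomization test has power
$$\Phi\big(\tau_n\sqrt{\mathcal I^*}-z_{\alpha/2}\big)+\Phi\big(-\tau_n\sqrt{\mathcal I^*}-z_{\alpha/2}\big)+o(1),$$
where $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$. No level-$\alpha$ test under any design has an average power at $\pm\tau_n$ that exceeds this by more than $o(1)$.

(d) The test keeps its level and asymptotic power if $\Sigma$ is replaced by a positive definite estimate $\hat\Sigma$ computed from $(S,Y_S)$, provided $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_{\rm op}\to0$ in probability under $\tau=0$.

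*Proof.* See Appendix A.6.

The condition $\delta=o(n)$ is the analogue of the close-matching condition of Bai, Romano, and Shaikh (2022). Under (E) it holds automatically, and $K$ is otherwise unrestricted. By part (b), the dominance extends to every decision problem with bounded loss.

## 4 Comparison with strata of four

Assume (E) with common $\sigma^2$ and $q$. The entries of $G$ then depend only on the pairs involved, and we write them as $G_{pp'}$. With $s_p=Z_{p,1}+Z_{p,2}$, equation (2) becomes

$$\operatorname{Loss}(Z)-\operatorname{Loss}(Z^*)=E\sum_{p,p'}s_ps_{p'}G_{pp'} .$$

If pairs $p$ and $p'$ are merged into a stratum with two treated units, then $(s_p,s_{p'})=\pm(2,-2)$ with total probability $1/3$. The merger therefore costs

$$\tfrac43\,(G_{pp}+G_{p'p'}-2G_{pp'})\ \ge\ 0$$

observations. This is the general rule for the comparison. A merger is free if $f_p=f_{p'}$, and it is never a gain.

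Strata of four can still beat pairs when the paired analysis ignores dependence between pairs. Suppose $f_p=f_{p'}$ within each stratum, and the stratum effects are independent with variance tending to infinity. Weights based on the within-pair correlation alone then discard the singletons. They retain $4(1-q)^2$ effective observations per four units. Stratum fixed effects retain on average $4(k-1)/3$ when $k\ge1$ units survive, and hence $\tfrac43\{4(1-q)-1+q^4\}$ overall. At $q=0.3$ the two figures are $1.96$ and $2.41$. But pairwise randomization also treats two of the four units, so it also attains $2.41$ when analyzed with the four-unit fixed effects. The whole gain comes from pooling at the analysis stage.

Proposition 3 cannot be strengthened to stochastic dominance. Take two pairs with $\sigma=1$ and $(f_1,f_2)=(2\varphi,\varphi)$, where $\operatorname{Var}\varphi=1$. Under pairwise randomization, $4\mathcal I\ge3$ only when nobody drops out. If instead the first pair is treated and the second is not, $4\mathcal I\ge3$ holds in that case and also when the only unit lost belongs to the first pair. Hence no matching of attrition patterns between the two designs can prove the result.

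## 5 Conclusion and discussion

When partners are exchangeable, independent attrition gives no efficiency reason to use larger strata, or any other design. When partners are only similar, the possible gain is bounded by a multiple of their mismatch. In practice, the results suggest randomizing within pairs and using similarities between pairs when weighting the singletons.

The results have three limits. First, efficiency is measured within a covariance model. The design and the size of the test do not depend on knowing that model, but attaining the power envelope does. Second, the independence of partners' attrition cannot simply be dropped. Suppose two pairs share the same $f_p$ and each loses exactly one member. Pairwise randomization then leaves both survivors in the same arm half of the time, while assigning whole pairs to opposite arms never does. Third, we do not address attrition that depends on outcomes, or the separate argument that larger strata make variance estimation easier (Athey and Imbens 2017).

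## Appendix A: Proofs

### A.1 A Gaussian representation

Fix $u_1,\dots,u_k\in\mathbb R^d$. For $t\in[0,\infty)^k$, define

$$A(t)=I+\sum_lt_lu_lu_l',\qquad C_{ij}(t)=u_i'A(t)^{-1}u_j,\qquad a_{ij}(t)=C_{ij}(t)\det A(t).$$

Let $d\gamma=\pi^{-d}e^{-|\omega|^2}d\omega$ on $\mathbb C^d$. Inside integrals against $\gamma$, we write $g_i=u_i'\omega$ and $y_i=|g_i|^2$.

**Lemma.**

(i) The matrix $(a_{ij}(t))$ is real, symmetric and positive semidefinite. Each $a_{ij}$ is a polynomial of degree at most one in every $t_l$, and it does not depend on $t_i$ or $t_j$.

(ii) The measure $\det A(t)\,e^{-t\cdot y}d\gamma$ is a probability measure under which $g$ is circularly symmetric complex normal with covariance $C(t)$.

*Proof.* The matrix in (i) is a positive multiple of a Gram matrix. We have $a_{ij}=\det(A+u_ju_i')-\det A$, and a determinant is affine along rank-one directions. This gives the degree bound. Increasing $t_j$ by $s$ multiplies $\det A$ by $1+sC_{jj}$ and divides $A^{-1}u_j$ by the same number. So $a_{ij}$ is free of $t_j$, and by symmetry of $t_i$.

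For (ii), note that $|\omega|^2+t\cdot y=\omega^*A(t)\omega$. The measure is thus the complex normal law for $\omega$ with covariance $A(t)^{-1}$. $\square$

### A.2 Proof of Proposition 1 (Concavity under attrition)

**Step 1: Second differences.** Let $\ell(t)=\log\det A(t)$. Differentiation and part (ii) of the Lemma give

$$\partial_i\partial_j\ell(t)=-C_{ij}(t)^2=-a_{ij}(t)\int g_i\bar g_j\,e^{-t\cdot y}\,d\gamma .$$

Increase $t_i$ by $s$ and $t_j$ by $s'$, and integrate over $(s,s')\in[0,1]^2$. By part (i), $a_{ij}$ stays constant. Let $\Delta_i$ be the unit forward difference in $t_i$, and let $v_i=e^{-y_i}-1$. Then

$$\Delta_i\Delta_j\ell(t)=-\int\frac{g_iv_i}{y_i}\,\frac{\bar g_jv_j}{y_j}\,a_{ij}(t)e^{-t\cdot y}\,d\gamma . \tag{3}$$

This also holds for $i=j$. Here and below, the fractions are defined to be zero when their denominators vanish. They have modulus at most one, since $(1-e^{-y})/\sqrt y\le1$.

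**Step 2: A linear functional.** Regard $y_1,\dots,y_k$ as free variables in $[0,\infty)^k$. We substitute $y_i=|g_i|^2$ only after any differentiation. The functions $e^{-t\cdot y}$ with nonnegative integer $t$ form a basis of the real polynomials in $v=(v_1,\dots,v_k)$. Define a linear functional on these polynomials by

$$\Lambda(e^{-t\cdot y})=\ell(t).$$

Let $\mathcal D_{ij}=a_{ij}(-\partial/\partial y_1,\dots,-\partial/\partial y_k)$, so that $\mathcal D_{ij}e^{-t\cdot y}=a_{ij}(t)e^{-t\cdot y}$. Since $\Lambda(v_iv_je^{-t\cdot y})=\Delta_i\Delta_j\ell(t)$, equation (3) and linearity give

$$\Lambda(h\tilde hF)=-\int\frac{g_ih}{y_i}\,\frac{\bar g_j\tilde h}{y_j}\,\mathcal D_{ij}F\,d\gamma \tag{4}$$

for $h=v_i$, $\tilde h=v_j$ and every polynomial $F$.

The operator $\mathcal D_{ij}$ contains no derivative in $y_i$ or $y_j$, so it commutes with multiplication by functions of those variables. Hence (4) holds for all polynomials $h(v_i)$ and $\tilde h(v_j)$ without constant term. To see this, apply the case just proved to the polynomial $(h/v_i)(\tilde h/v_j)F$.

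**Step 3: Extension to power series.** Choose $R>1$ with $R\max_i\rho_i<1$. Let $\mathcal A$ be the Banach algebra of real power series $F=\sum_\nu c_\nu v^\nu$ with norm $\|F\|=\sum_\nu|c_\nu|R^{|\nu|}<\infty$.

We have $|v_l|\le1$ and $|\partial v_l^{\nu_l}/\partial y_l|\le\nu_l$. Also, $\mathcal D_{ij}$ has order at most one in each variable. Therefore

$$\sup_y|\mathcal D_{ij}v^\nu|\le c\prod_l(1+\nu_l)\le c'R^{|\nu|},$$

with constants that do not depend on $\nu$. So $\mathcal D_{ij}$ may be applied term by term to $F\in\mathcal A$, and $\sup_y|\mathcal D_{ij}F|\le c'\|F\|$.

Every monomial of degree at least two is divisible by some $v_iv_j$. Thus (4) gives $|\Lambda(v^\nu)|\le c''R^{|\nu|}$ for all $\nu$, and $\Lambda$ extends continuously to $\mathcal A$.

Finally, if $h\in\mathcal A$ depends only on $v_i$ and has no constant term, then $|g_ih/y_i|\le\|h\|$. Both sides of (4) are therefore continuous in $(h,\tilde h,F)$. So (4) holds for all such $h,\tilde h\in\mathcal A$ and all $F\in\mathcal A$.

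**Step 4: The extension of $L$.** By the choice of $R$, the function $h_i=\log(1+\rho_iv_i)$ belongs to $\mathcal A$. For real $m$, put

$$F_m=\exp\Big(\sum_im_ih_i\Big)=\prod_i(1-\rho_i+\rho_ie^{-y_i})^{m_i},\qquad \tilde L(m)=\Lambda(F_m).$$

For nonnegative integer $m$ we have $F_m=E\,e^{-M\cdot y}$, so $\tilde L(m)=L(m)$. The map $m\mapsto F_m$ is smooth with values in $\mathcal A$, and

$$\partial_i\partial_j\tilde L(m)=\Lambda(h_ih_jF_m).$$

**Step 5: The sign of the Hessian.** Let $m\ge0$, and define

$$t_l(y)=m_l\,\frac{\rho_le^{-y_l}}{1-\rho_l+\rho_le^{-y_l}}\ \ge\ 0 .$$

Then $-\partial F_m/\partial y_l=t_l(y)F_m$, and $t_l(y)$ depends on $y_l$ alone. Since $a_{ij}$ has degree at most one in each variable, it follows that

$$\mathcal D_{ij}F_m=a_{ij}(t(y))\,F_m .$$

For $x\in\mathbb R^k$, put $\zeta_i=x_ig_ih_i/y_i$. By (4),

$$\sum_{i,j}x_ix_j\,\partial_i\partial_j\tilde L(m)=-\int F_m\sum_{i,j}\zeta_i\bar\zeta_j\,a_{ij}(t(y))\,d\gamma .$$

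The right side is nonpositive, because $F_m>0$ and $(a_{ij}(t(y)))$ is positive semidefinite. So $\tilde L$ is concave on $[0,\infty)^k$. $\square$

### A.3 Proof of Proposition 2 (Exact cost of a design)

**Step 1: Representation.** Apply the Lemma with $k=N$ and $t=\xi$, so that $C(\xi)=C_S$. For any bounded function $\phi$,

$$E[\phi(\xi,g)(C_S)_{ij}]=\int E_\xi\big[\phi(\xi,g)\,a_{ij}(\xi)\,e^{-\xi\cdot y}\big]\,d\gamma . \tag{5}$$

On the right, $E_\xi$ averages over the independent indicators with $g$ held fixed. For fixed $y_i$, the definition of $\psi_i$ gives

$$E_\xi[\xi_ie^{-\xi_iy_i}]=\psi_i\,E_\xi[e^{-\xi_iy_i}]. \tag{6}$$

**Step 2: The entries of $EH_S$.** The factor $a_{ij}(\xi)$ is free of $\xi_i$ and $\xi_j$. For $i\ne j$, we can therefore apply (6) to both coordinates in (5), which gives

$$E(H_S)_{ij}=E[\xi_i\xi_j(C_S)_{ij}]=E[\psi_i\psi_j(C_S)_{ij}]=G_{ij}.$$

For $i=j$, we use $\xi_i^2=\xi_i$ and apply (6) once:

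$$E(H_S)_{ii}=E[\psi_i(C_S)_{ii}]=G_{ii}+b_i .$$

Since $1-\psi_i\ge q_i$, we obtain $b_i\ge q_iE(H_S)_{ii}$.

**Step 3: Conclude.** Write $\|x\|_S^2=x'A_S^{-1}x$. For $c\in\mathbb R^N$,

$$c'Gc=E\Big\|\sum_ic_i\psi_iu_i\Big\|_S^2\ge0. \tag{7}$$

Equation (2) follows from (1), the independence of $Z$ and $S$, and $Z_i^2=1$. $\square$

### A.4 Proof of Proposition 3 (Optimality of pairwise randomization)

Under (E), partners have the same row of $U$, which we denote by $u_p'$.

**Part (b).** Both sides are polynomials in $(q_p)$, so we may assume that all $q_p>0$. Write $\Omega=WW'$, where $W$ has rows $w_p'$. Define $2n$ design points

$$x_{p,\pm}=\begin{pmatrix}u_p\\ \pm w_p/(2\sigma_p)\end{pmatrix},$$

each with retention probability $1-q_p$. Let $L$ be the function of Proposition 1 for these points. For an assignment $z$, let $m_{p,\pm}(z)$ count the members of pair $p$ with $z_i=\pm1$.

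Let $p(i)$ be the pair of unit $i$. The upper left block of $I+\sum_{i\in S}x_{p(i),z_i}x_{p(i),z_i}'$ is $A_S$. By (1), its Schur complement is

$$I+\tfrac14W'B_z'D^{-1}\{\operatorname{diag}(\xi)-H_S\}D^{-1}B_zW=I+W'\mathcal J(z,S)W .$$

Hence

$$L(m(z))=E\log\det A_S+E\log\det\big(I+\Omega\mathcal J(z,S)\big). \tag{8}$$

The first term on the right does not depend on $z$. Since $\mathcal J(-z,S)=\mathcal J(z,S)$, we have $L(m(-z))=L(m(z))$. Also, $m(z)+m(-z)=2\cdot\mathbf 1$. Proposition 1 now gives

$$L(m(z))=\tfrac12\{L(m(z))+L(m(-z))\}\le L(\mathbf 1).$$

Every assignment that splits all pairs has $m(z)=\mathbf 1$. Averaging (8) over the design proves the inequality in (b). The special case is $\Omega=\mathbf 1\mathbf 1'/c$.

**Part (a).** Take $\Omega=\eta\,xx'$ in (b), divide by $\eta$, and let $\eta\downarrow0$. This gives $x'E\mathcal J(Z,S)x\le x'E\mathcal J(Z^*,S)x$ for every $x\in\mathbb R^n$.

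**Part (c).** Partners have the same $g_i$ and the same rate, so they share a value $\psi_p$. Put $s_p=z_{p,1}+z_{p,2}$. By (2) and (7),

$$4\{E\,\mathcal I(Z^*,S)-E\,\mathcal I(z,S)\}=E\Big\|\sum_p\frac{s_p}{\sigma_p}\psi_pu_p\Big\|_S^2 .$$

This is zero if $s=0$. Conversely, suppose it is zero and $s\neq0$. Given $S$, the vector $\omega$ in $g=U\omega$ has full support. By continuity,

$$\sum_p\frac{s_p}{\sigma_p}\psi_pu_p=0\quad\text{for every }\omega\in\mathbb C^d .$$

By assumption, $u_p\ne0$ and $u_p\ne\pm u_{p'}$ for $p\neq p'$. So there is a real vector $\theta$ for which the numbers $\lambda_p=(u_p'\theta)^2$ are distinct. At $\omega=\sqrt t\,\theta$, as $t\to\infty$,

$$\psi_p\sim\frac{1-q_p}{q_p}\,e^{-t\lambda_p}.$$

Among the pairs with $s_p\ne0$, take the one with the smallest $\lambda_p$. Multiplying the vanishing sum by $e^{t\lambda_p}$ and letting $t\to\infty$ gives $u_p=0$, a contradiction. Thus every assignment with $s\neq0$ is strictly worse than pairing, and (c) follows by averaging. $\square$

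### A.5 Proof of Proposition 4 (Unavoidable loss and regret of pairs)

By Proposition 2, $\operatorname{Loss}(Z)=\sum_ib_i+E[Z'GZ]$, which proves (a). The coins of $Z^*$ are independent, so (7) gives

$$E[Z^{*\prime}GZ^*]=\sum_pE\|\psi_{p,1}u_{p,1}-\psi_{p,2}u_{p,2}\|_S^2 .$$

Fix a pair and drop the index $p$ from $u$, $g$ and $\psi$. For (b), it suffices to show that

$$E\big[\|\psi_1u_1-\psi_2u_2\|_S^2\mid S\big]\le\kappa_q\,\delta_p(S). \tag{9}$$

All expectations below are conditional on $S$.

**Step 1: Split the difference.** Let $u(t)=(1-t)u_1+tu_2$ and $c(t)=\|u(t)\|_S^2$. Let $t_0$ minimize $c$ on $[0,1]$. Then

$$\psi_1u_1-\psi_2u_2=(\psi_1-\psi_2)u(t_0)+\{t_0\psi_1+(1-t_0)\psi_2\}(u_1-u_2).$$

So the left side of (9) is at most

$$2c(t_0)E(\psi_1-\psi_2)^2+2\delta_p(S).$$

If $c(t_0)=0$, we are done. Assume $c(t_0)>0$.

**Step 2: Bound the difference of the weights.** Write $\psi(y)=(1-q)e^{-y}/\{q+(1-q)e^{-y}\}$, with derivative $\dot\psi$. Let $g(t)=(1-t)g_1+tg_2$ and $y(t)=|g(t)|^2$. By the Cauchy–Schwarz inequality,

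$$(\psi_1-\psi_2)^2\le\int_0^14y(t)\,\dot\psi(y(t))^2\,|g_1-g_2|^2\,dt .$$

The variable $y(t)$ is exponential with mean $c(t)$. Gaussian regression gives

$$E\big[|g_1-g_2|^2\mid g(t)\big]=\delta_p(S)\{1-\beta+\beta\,y(t)/c(t)\},$$

where $\beta\in[0,1]$ is a squared correlation. We have $(1-\beta+\beta x)e^{-x}\le1$ for $x\ge0$, and $c(t)\ge c(t_0)$. Therefore

$$c(t_0)E(\psi_1-\psi_2)^2\le\delta_p(S)\int_0^\infty4y\,\dot\psi(y)^2\,dy .$$

**Step 3: Bound the integral.** We have $\dot\psi=-\psi(1-\psi)$ and $y\le\log\{1/(q\psi(y))\}$. Substituting $x=\psi(y)$ shows that the integral is at most

$$\int_0^14x(1-x)\log\frac1{qx}\,dx=\tfrac23\log\frac1q+\tfrac59 .$$

Since $2+2\{\tfrac23\log(1/q)+\tfrac59\}\le\kappa_q$, inequality (9) follows. $\square$

**Remark.** If a pair has attrition rate zero, then $\psi_1=\psi_2=1$ and the left side of (9) equals $\delta_p(S)$. So (9) also holds when some pairs have rate zero and the others have rate $q$.

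### A.6 Proof of Proposition 5 (Asymptotic dominance)

Rescale so that $\sigma=1$. Let $z^\circ$ treat the first member of every pair, and put $B=B_{z^\circ}$ and $J_S=\mathcal J(z^\circ,S)$. Then $Z^*=Be$ for a vector $e$ of independent signs, and $\mathcal I(Z^*,S)=e'J_Se$.

**Step 1: Concentration under pairs.** We have

$$x'P_Sx=\max\{2w'x-w'\Sigma w:\ w_i=0\text{ for }i\notin S\}.$$

So $P_S$ increases with $S$, and $0\preceq P_S\preceq I$. By block inversion, adding one unit to $S$ changes $P_S$ by a matrix of rank one. Since $B'B=2I$, it follows that $0\preceq J_S\preceq I/2$, and that adding a unit raises $\operatorname{tr}J_S$ by at most $1/2$.

The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}J_S)=O(n)$. Given $S$, the form $e'J_Se$ has mean $\operatorname{tr}J_S$ and variance at most $2\operatorname{tr}J_S^2\le n/2$. Hence both $\operatorname{tr}J_S$ and $\mathcal I(Z^*,S)$ equal $\mathcal I^*+O_p(\sqrt n)$.

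For a complete pair, (1) gives $(J_S)_{pp}=\{2-\delta_p(S)\}/4$. Therefore

$$\frac{n(1-q)^2}2-\frac\delta4\le\mathcal I^*\le\frac n2 .$$

So $\mathcal I^*$ is of order $n$, and the first claim in (a) follows.

**Step 2: An upper tail bound for every design.** We use the following theorem of Bourgain et al. (1992). There is an absolute constant $c>0$ such that, for any event of probability $\mu$ determined by $N$ independent variables, some variable has influence at least $c\min(\mu,1-\mu)(\log N)/N$. The influence of a variable is the probability that the other variables leave the event undetermined. We apply it through the greedy argument of Kahn, Kalai, and Linial (1988).

Fix $\eta\in(0,1/2)$ and put $t=(1+3\eta)\mathcal I^*$. Suppose some assignment $z$ has $P\{\mathcal I(z,S)>t\}\ge\eta$. For a fixed set $Q$ of units, let

$$\mu(Q)=P\{\mathcal I(z,S\cup Q)>t\}.$$

This event is increasing in $S$. Adding a unit to $Q$ therefore raises $\mu(Q)$ by $q$ times that unit's influence. While $\eta\le\mu(Q)\le1-\eta$, some unit raises it by at least $cq\eta(\log N)/N$. Start from the empty set and add such units until $\mu(Q)>1-\eta$. Then add their partners. The result is a union of pairs with

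$$\mu(Q)>1-\eta,\qquad |Q|\le\frac{2N}{cq\eta\log N}.$$

The set $S\cup Q$ is the set of survivors when the pairs in $Q$ have attrition rate zero. Apply (2) and (9) to these rates, and use $\delta_p(S\cup Q)\le\delta_p(S)$. Together with Step 1, this gives

$$(1-\eta)t\le E\,\mathcal I(z,S\cup Q)\le E\,\mathcal I(Z^*,S\cup Q)+\frac{\kappa_q\delta}4\le\mathcal I^*+\frac{|Q|}2+\frac{\kappa_q\delta}4 .$$

The right side is $(1+o(1))\mathcal I^*$, uniformly in $z$. Since $(1-\eta)(1+3\eta)>1$, this is impossible for large $n$. So eventually $P\{\mathcal I(z,S)>(1+3\eta)\mathcal I^*\}<\eta$ for every $z$. Averaging over the design and letting $\eta\downarrow0$ completes (a).

**Step 3: Simulating another design.** Let $X\sim N(\tau,1/\mathcal I^*)$. Under pairs, $\hat\tau$ is conditionally $N(\tau,1/\mathcal I(Z^*,S))$. (Set $\hat\tau=0$ on the negligible event that $S$ is empty.) By Step 1, the law of $\hat\tau$ is within $o(1)$ of that of $X$ in total variation, uniformly in $\tau$. It remains to simulate the other design from $X$.

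Draw $(Z,S)$ from that design, and write $\mathcal I=\mathcal I(Z,S)$. If $S$ is empty, there are no outcomes to generate. Otherwise, add independent centered normal noise with variance $\max(1/\mathcal I-1/\mathcal I^*,0)$ to $X$, and call the result $\tilde\tau$.

In the actual experiment, given $(Z,S)$, the residual $Y_S-Z_S\hat\tau/2$ is independent of $\hat\tau$ and has a law free of $\tau$. Draw a residual from this law and add $Z_S\tilde\tau/2$.

If $\mathcal I\le\mathcal I^*$, the output has exactly the required conditional law. If $\mathcal I^*<\mathcal I\le(1+\eta)\mathcal I^*$, the conditional error is at most the distance between two normal laws with equal means and variance ratio $1+\eta$. That distance is at most $\eta$. The remaining event has vanishing probability by (a). This proves (b).

**Step 4: The power envelope.** By Step 3, a level-$\alpha$ test under any design yields a test based on $X$ with level $\alpha+o(1)$ and the same power up to $o(1)$. By the Neyman–Pearson lemma, rejecting for large $|X|$ maximizes the average power at $\pm\tau_n$. Since $\tau_n\sqrt{\mathcal I^*}$ is bounded, the upper bound in (c) follows.

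**Step 5: Power of the randomization test.** Put $V=\tfrac12B'P_SY$. The test compares $|T|$, where $T=e'V$, with the distribution of $|\tilde e'V|$ for fresh signs $\tilde e$.

Under $\tau_n$, we have $V=V^\circ+\tau_nJ_Se$, where $V^\circ\sim N(0,J_S)$ given $(S,e)$. Since $J_S\preceq I/2$,

$$|V^\circ|^2=\operatorname{tr}J_S+O_p(\sqrt n),\qquad\max_p|V_p^\circ|=O_p(\sqrt{\log n}),\qquad|\tau_nJ_Se|=O(1).$$

So $|V|^2/\mathcal I^*\to1$ and $\max_p|V_p|/|V|\to0$ in probability. By the Lindeberg central limit theorem, the critical value divided by $\sqrt{\mathcal I^*}$ converges in probability to $z_{\alpha/2}$.

Given $(S,e)$, the statistic $T$ is normal with mean $\tau_n\mathcal I(Z^*,S)$ and variance $\mathcal I(Z^*,S)$. Step 1 now gives the power formula in (c).

**Step 6: Estimated weights.** Define $\hat V$ as $V$ with $\hat\Sigma$ in place of $\Sigma$. Under the sharp null, $\hat V$ is independent of $e$, so the test keeps its level.

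Under $\tau=0$, we have $(1-o_p(1))\Sigma\preceq\hat\Sigma\preceq(1+o_p(1))\Sigma$. Bounds of this form pass to principal submatrices and their inverses. Since $\Sigma\succeq I$,

$$|\hat V-V|\le o_p(1)\,(Y'P_SY)^{1/2}=o_p(\sqrt n).$$

Both $e$ and $\tilde e$ are independent of $\hat V-V$. So the statistic and its critical value change by $o_p(\sqrt n)$, and the two tests agree with probability tending to one under $\tau=0$.

The log likelihood ratio of $\tau_n$ against $0$ is $\tau_nT-\tau_n^2\mathcal I(Z^*,S)/2$. Along any subsequence on which $\mathcal I^*/n$ converges, it is asymptotically normal under $\tau=0$, with mean equal to minus half its variance. Le Cam's first lemma gives contiguity. The two tests therefore also agree with probability tending to one under $\tau_n$, which proves (d). $\square$
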